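# Faster Randomized Algorithms for Minimum *k* Arborescences with Bandwidth Constraints and Real Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a rooted digraph with $n$ vertices and $m$ arcs, each arc having a real weight and an integer bandwidth. We give randomized algorithms that determine, with high probability, how often each arc is used by $k$ arborescences of minimum total weight within the bandwidths. If $k$ is polynomial in $m$, the expected number of arithmetic operations is $\tilde O(m\min\{k,n\})$. For arbitrary $k$ it is $\tilde O(mn)$ plus two minimum cost flow computations, which gives the strongly polynomial bound $\tilde O(m^2)$. Listing the arborescences is a separate step, left to known algorithms.

**Key Words.** Digraph, Arborescence, Polymatroid intersection, Minimum cost flow, Strongly polynomial algorithm, Randomized algorithm.

## 1. Introduction.

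Let $G=(V,A)$ be a loopless digraph with $n$ vertices and $m$ arcs, possibly parallel, and let $r$ be a vertex that no arc enters. An *arborescence* is a spanning tree whose arcs point away from $r$. Each arc $a$ has a real weight $w(a)$ and a positive integer bandwidth $b(a)$. We seek $k$ arborescences, repetitions allowed, of least total weight that together use each arc $a$ at most $b(a)$ times. The vector of the numbers of uses is their *load*.

Cai, Deng and Wang [2] studied this problem in connection with group multicast. Their main theorem finds an optimal load in $O(k^2m^2n^3)$ time, and a second algorithm splits it into arborescences.

The faster algorithms in the literature are stated for arc-disjoint arborescences. They apply after each arc is replaced by $\min\{b(a),k\}$ copies, which gives $\bar m\le km$ arcs. Write $\tilde O$ to suppress powers of $\log m$ (and, in the earlier bounds, of $\log k$). For real weights, Gabow [10], building on work with Xu [12], obtained $\tilde O(k\bar mn)$. The best bound we know is Zhou's deterministic $\tilde O(k\bar m+k^4n)$ [21], which includes the splitting. For polynomially bounded integer weights, Fleischmann, Saranurak, Wang and Zhou [8] achieve randomized time $\bar m^{1+o(1)}$, but their analysis depends on the size of the weights. Bounds independent of both $k$ and $w$ follow from general submodular flow algorithms [6], [9], and are polynomials of high degree.

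We find an optimal load for real weights, with high probability, within the following expected times:

- $\tilde O(m\min\{k,n\})$ if $k\le m^{O(1)}$ (Theorem 1);
- $\tilde O(mn)$ plus two minimum cost flow computations, hence $\tilde O(m^2)$, for arbitrary $k$ (Theorem 2).

Time counts arithmetic operations and comparisons. The second bound is strongly polynomial. Up to logarithmic factors it equals Orlin's bound [17] for minimum cost flow, which is essentially a special case (Section 5). Both bounds use the near-linear flow algorithm of [16]. With [3] and [1] in its place, they hold with an extra factor $m^{o(1)}$.

Our subroutine for small integer weights is the tree sampling method of Fleischmann, Li, Saranurak and Wang [7], as applied to weights in [8]. We only adapt it to bandwidths and faces. Algorithm A takes its vertex prices and its count of deficient blocks from Zhou [21], but maintains no forests and selects no augmenting paths. Algorithm B fixes constraints with large multipliers, following Tardos [19], and a sampling argument in the spirit of Clarkson [4] limits it to $O(n\log m)$ rounds. Algorithm C rests on the fact that one random tree captures all nearly tight constraints at once.

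Section 2 describes Algorithms A and B, and Section 3 proves them correct. Section 4 treats arbitrary $k$, and Section 5 closes with some comments.

## 2. Algorithms.

Let $h(a)$ be the head of $a$, let $\Delta^-(v)$ be the set of arcs entering $v$, and let $E(S)$ be the set of arcs with both ends in $S$. An integer is *small* if its absolute value is at most a fixed power of $m$. *High probability* means at least $1-m^{-d}$, for any constant $d$ chosen in advance. In Sections 2 and 3, $k$ is small.

We may assume that $b\le k$ and $m\ge n-1\ge1$. For each $v\ne r$ we add a *reserve arc* $rv$ of bandwidth $k$ and weight $W=1+2k\sum_a|w(a)|$. The problem is then feasible, and an optimal load uses a reserve arc only if the original problem was infeasible. From now on $A$ and $m$ include these arcs.

For nonempty $S\subseteq V$ put
$$\sigma_x(S)=k(|S|-1)-x(E(S)),$$
and call $S$ *tight* for $x$ if $\sigma_x(S)=0$. If $\sigma_x\ge0$, two intersecting tight sets have a tight union and intersection [2, Lemma 1]. Let
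$$P=\{x:\ 0\le x\le b,\quad x(\Delta^-(v))=k\ \ (v\ne r),\quad \sigma_x\ge0\}.$$
By Edmonds' theorem [5], the feasible loads are the integral points of $P$ (see [2, Section 2]). By the polymatroid intersection theorem [18], $P$ is integral, and it remains so if $0$ and $b$ are replaced by any nonnegative integral bounds.

We use three algorithmic results.

- With small integer data, an integral minimum cost flow and optimal node prices can be found in near-linear expected time [16, Theorem 2.1].
- A flow with integral supplies and demands can be rounded, in near-linear time, to a random integral flow whose expectation is the given flow [14].
- If every nonempty subset of $V\setminus r$ is entered by at least two arcs, two arc-disjoint arborescences can be found in near-linear time [20].

We specify a face $\Phi$ of $P$ by a laminar family $\mathcal L\ni V$ of sets of size at least two that must be tight, and by some arcs that are *fixed* at $0$ or at their bandwidth. The other arcs are *live*. Note that $|\mathcal L|\le n-1$. The *cell* of an arc is the smallest member of $\mathcal L$ containing both its ends. When no face is mentioned, $\Phi=P$ and $\mathcal L=\{V\}$.

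An arborescence $T$ *respects* $S$ if $T\cap E(S)$ is a tree on $S$. Suppose that $T$ respects all members of $\mathcal L$. Let $R(T)\supseteq\Phi$ be obtained by dropping the inequalities $\sigma_x(S)\ge0$ for the sets that $T$ does not respect. The following observation will be used several times.

> (∗) If $x\in\Phi$ and $T$ respects every set tight for $x$, then $\Phi$ and $R(T)$ coincide near $x$. So a linear or lexicographic objective that is minimized (uniquely) at $x$ over $\Phi$ is minimized (uniquely) at $x$ over $R(T)$.

For $S\in\mathcal L$, let $T_S$ be the tree obtained from $T\cap E(S)$ by contracting the maximal members of $\mathcal L$ properly contained in $S$. For an arc $a$ with cell $S$, let $T(a)$ be the path of $T_S$ between the ends of $a$. An *assignment* of $x$ consists of numbers $f(a,e)\ge0$, for $e\in T(a)$, with $\sum_ef(a,e)=x(a)$ for each $a\in A$ and $\sum_af(a,e)=k$ for each $e\in T$.

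LEMMA 1. *A vector $x$ satisfying the bounds, fixed values and degree equations lies in $R(T)$ if and only if it has an assignment. In that case, for each respected $S$, $\sigma_x(S)$ is the amount assigned to $T\cap E(S)$ by arcs outside $E(S)$. Moreover, $R(T)$ is the projection of the flows in a network $N(T)$ of size $O(m+n\log n)$, constructible in $\tilde O(m)$ time.*

PROOF. First allow each arc to use its whole path in $T$. By the supply–demand theorem, an assignment exists if and only if, for each $J\subseteq T$, the arcs whose paths lie in $J$ have total value at most $k|J|$. Splitting $J$ into components shows that this says $\sigma_x(S)\ge0$ for all respected $S$.

For respected $S$, the set $T\cap E(S)$ receives $k(|S|-1)$, of which $x(E(S))$ comes from $E(S)$. This is the formula for $\sigma_x(S)$. Hence all members of $\mathcal L$ are tight exactly when no arc uses a tree arc with a smaller cell, that is, when each $a$ uses only $T(a)$.

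The network has a node with supply $k$ for each $v\ne r$, a node for each $a\in A$, and a sink with demand $k$ for each $e\in T$. A link from $h(a)$ to $a$ carries $x(a)$ and has the bounds and cost of $a$. All other links are uncapacitated and have cost zero.

Take a centroid decomposition of each $T_S$. For a centroid $s$ and a vertex $v\ne s$ of its piece, create a node $(s,v)$. If $vv'$ is the first edge on the path from $v$ to $s$, link $(s,v)$ to the sink $vv'$ and to $(s,v')$. Link each arc $a$ with ends $u,v$ in $T_S$ to $(s,u)$ and $(s,v)$, where $s$ is the first centroid chosen on $T(a)$. Links to $(s,s)$ are omitted. Then $a$ reaches exactly the sinks in $T(a)$. □

The subroutine takes a nonempty face $\Phi$, an arborescence $T$ respecting $\mathcal L$, and small integer weights $c$. Below, $M$ is a sufficiently large power of $m$.

**Subroutine A**

*Step 0.* Choose the $\xi(a)$ independently and uniformly from $\{0,\dots,M-1\}$. Put $\hat c=kmMc+\xi$.

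*Step 1.* Find an integral flow in $N(T)$ of minimum $\hat c$-cost, with projection $x$. If Step 2 has been performed $C\log m$ times, for a sufficiently large constant $C$, return $x$, the flow, $T$ and $\xi$.

*Step 2.* Divide the flow by $k$ and round it at random. Let $F$ be the set of arcs whose nodes carry the rounded flow. Split the multiset $T+F$ into two arborescences, and let $T$ be one of them, chosen uniformly. Go to Step 1.

The first algorithm works in the polymatroid $Q=\{y:0\le y\le b,\ \sigma_y\ge0\}$. The maximal tight sets of $y\in Q$ partition $V$ and are called *blocks*. An arc joining two blocks is *free*. For any other arc $a$, let $C(a)$ be the smallest tight set containing both its ends.

For a price vector $\pi$ on $V\setminus r$, put $w_\pi(a)=w(a)-\pi(h(a))$. Call $\pi$ *valid* for $y$ if $y$ minimizes $w_\pi$ over $Q$. By the optimality criterion for polymatroids (compare [2, Lemma 2]), this holds if and only if, for all $a,a'$ with $y(a)<b(a)$ and $y(a')>0$:

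1. $w_\pi(a')\le0$;
2. $w_\pi(a)\ge0$ if $a$ is free;
3. $w_\pi(a)\ge w_\pi(a')$ if $a$ is not free and $a'\in E(C(a))$.

Here condition 1 is required of every such $a'$ and condition 2 of every such $a$. Define a digraph $D(y,\pi)$ on $(V\setminus r)\cup\{t\}$. Each instance of condition 2 gives an arc from $h(a)$ to $t$ of length $w_\pi(a)$. Each instance of condition 3 gives an arc from $h(a)$ to $h(a')$ of length $w_\pi(a)-w_\pi(a')$. The *deficiency* of $v\neq r$ is $k-y(\Delta^-(v))$.

**Algorithm A**

*Step 0.* Set $y=0$ and $\pi\equiv\min_aw(a)$.

*Step 1.* Add to $D(y,\pi)$ an arc $vt$ of length $W-\pi(v)$ for each $v\neq r$. Increase each $\pi(v)$ by the distance from $v$ to $t$.

*Step 2.* Choose integers $c_0(a)\in[-m,m]$ with the same signs and the same order, ties included, as the $w_\pi(a)$. Give each $a\in A$ the weight $kn\,c_0(a)-1$. For each $v\ne r$ add a *dummy arc* $rv$ of weight $0$, with bandwidth equal to the deficiency of $v$. Call Subroutine A on this digraph, starting from the star of reserve arcs. Let $y$ be the restriction of its output $x$ to $A$.

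*Step 3.* If all deficiencies are zero, return $y$. Otherwise go to Step 1.

The second algorithm maintains a face $\Phi$ containing all optimal loads. Let $H$ be the bipartite multigraph on $(V\setminus r)\cup\mathcal L$ in which each live arc joins its head to its cell. A *random forest* is the maximal forest of $H$ obtained greedily from a uniformly random order of $A$.

For a maximal forest $B$, let $w_B$ be the function on live arcs of the form $w(a)-\alpha(h(a))-\beta(\operatorname{cell}(a))$ that vanishes on $B$. The *preferred value* of $a$ is $0$ if $w_B(a)>0$, and $b(a)$ if $w_B(a)<0$. Let $d_a(x)$ be the distance of $x(a)$ from this value, with $d_a=0$ if $w_B(a)=0$.

**Algorithm B**

*Step 0.* Let $\Phi=P$, and let $T$ be the star of reserve arcs.

*Step 1.* Draw a random forest $B$. Find the least $\tau\ge0$ such that some $x\in\Phi$ has $d_a(x)=0$ whenever $|w_B(a)|>\tau$. Use binary search on $0$ and the values $|w_B(a)|$, calling Subroutine A with weights $0,\pm1$.

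*Step 2.* If $\tau=0$, fix every arc with $w_B(a)\ne0$ at its preferred value, and return the output of Subroutine A for $c=0$.

*Step 3.* Put $\varepsilon=\tau/(2nkm)^2$ and $\mu=nkm\varepsilon$. Let $c=0$ on fixed arcs, and on live arcs let
$$c(a)=\operatorname{sign}(w_B(a))\,\big\lfloor\min\{|w_B(a)|,\,2km\tau\}/\varepsilon\big\rfloor .$$
Call Subroutine A with $c$ to obtain a new $T$. Compute optimal prices for the costs $c$ in $N(T)$, namely $p(v)$ at the supply nodes and $q(e)$ at the sinks. Choose their signs so that sending $a$ to $e$ has reduced cost $c(a)-p(h(a))-q(e)$.

*Step 4.* Suppose that, in some $T_S$, two consecutive sorted values of $q$ differ by more than $km$. Take a component, with at least one edge, of the edges of $T_S$ below this gap. Undo the contractions, add its vertex set $S'$ to $\mathcal L$, and go to Step 1.

*Step 5.* Otherwise let $q_S$ be the least value of $q$ on $T_S$. For each live arc put
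$$w'(a)=w_B(a)-\varepsilon\big(p(h(a))+q_{\operatorname{cell}(a)}\big).$$
Fix $a$ at $0$ if $w'(a)>\mu$, and at $b(a)$ if $w'(a)<-\mu$. Go to Step 1.

## 3. Proofs for Algorithms A and B.

We begin with the subroutine.

LEMMA 2. *Subroutine A takes $\tilde O(m)$ expected time. For every $\eta\ge0$, the following hold with probability at least $1-(m+1)\eta-m^{-d}$: the output $x$ is the unique lexicographic minimizer of $(c,\xi)$ over $\Phi$, and the output $T$ respects every $S$ with $\sigma_x(S)\le\eta k$.*

PROOF. In Step 2, $F$ has one arc entering each $v\ne r$, and its arcs are assigned bijectively to those of $T$. So $|F\cap E(S)|\le|S|-1$ for respected $S$, with equality for $S\in\mathcal L$. A nonempty $S\subseteq V\setminus r$ is therefore entered by both $T$ and $F$ if it is respected, and at least twice by $T$ if it is not. Hence the splitting exists. Counting arcs in $E(S)$ shows that both halves respect each $S\in\mathcal L$. The time bound follows.

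Next we use the isolation argument of [15]. As a function of a single $\xi(a)$, the minimum of $\xi x$ over the $c$-optimal integral points of $\Phi$ is concave, with slopes in $\{0,\dots,k\}$. Two minimizers can differ at $a$ only at one of its at most $k$ breakpoints. So, with probability at least $1-km/M$, there is a unique lexicographic minimizer $\hat x$, and it is the unique minimizer of $\hat c$. Fix such a $\xi$.

Let $\Omega$ be $\Phi$ with the bandwidths and fixed values removed. Let $I_a$ be the interval, possibly a point, to which $\Phi$ confines $x(a)$. Define the convex function
$$g(z)=\hat c(z-\hat x)+(km\|\hat c\|_\infty+1)\sum_a\operatorname{dist}(z(a),I_a).$$
Then $g(\hat x)=0$, and $g\ge1$ at all other integral points of $\Omega$. Each $z\in\Omega$ is a convex combination of integral points of $\Omega$ in the box $[\lfloor z\rfloor,\lceil z\rceil]$, on which $g$ is affine. The points other than $\hat x$ thus have total coefficient at most $g(z)$, and
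$$\|z-\hat x\|_1\le km\,g(z).$$

Let $T_i$ and $x_i$ be the successive trees and solutions, and put $z_i=k\,\mathbb E[\mathbf 1_{T_i}]\in\Omega$. Step 2 gives $z_{i+1}=(z_i+\mathbb E[x_i])/2$. Since $\hat x\in R(T_i)$ and $x_i$ obeys all bounds, $g(\mathbb E[x_i])\le0$. Hence $g(z_{i+1})\le g(z_i)/2$. As $g(z_0)$ is small, the last tree has $\|z_i-\hat x\|_1\le k\delta$, where $\delta$ is any prescribed inverse power of $m$.

If $\sigma_{\hat x}(S)\le\eta k$, the nonnegative integer $|S|-1-|T_i\cap E(S)|$ has expectation at most $\eta+\delta$. So $T_i$ fails to respect $S$ with probability at most $\eta+\delta$.

There may be exponentially many such sets. However, the affine functions $z\mapsto\sigma_z(S)$ belonging to them are spanned by at most $m+1$ of their number. If these vanish at $k\mathbf 1_{T_i}$, then all do. So $T_i$ respects all these sets with probability at least $1-(m+1)(\eta+\delta)$. In that event $x_i=\hat x$ by (∗). □

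In Lemmas 3–6 we assume that every call succeeds, with $\eta=0$.

LEMMA 3. *Suppose that $\pi\le W$ is valid for $y$. Then Step 1 of Algorithm A yields the componentwise largest valid price vector bounded by $W$. The step takes $\tilde O(m)$ time.*

PROOF. A vector $\pi+\delta$ satisfies conditions 2 and 3 and the bound $W$ exactly when, with $\delta(t)=0$, each arc $vv'$ has length at least $\delta(v)-\delta(v')$. All lengths are nonnegative. The distances to $t$ are the largest solution, and they preserve condition 1 because they are nonnegative.

When $y=0$, all arcs are free and the computation is immediate. Otherwise use $x$, $T$ and the flow from the last call, in the digraph with dummy arcs. Let $X(a)$ be the smallest $x$-tight set containing the ends of $a$. A set is $y$-tight exactly when it is $x$-tight and contains no dummy arc of positive value. Thus $a$ is free if and only if $X(a)$ contains such an arc, and otherwise $C(a)=X(a)$.

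Give the dummy arcs $w_\pi=0$ and regard $t$ as their head. Then $D(y,\pi)$ may be replaced by the arcs $h(a)h(a')$ of length $w_\pi(a)-w_\pi(a')$, where $a\in A$, $y(a)<b(a)$, $x(a')>0$ and $a'\in E(X(a))$. The only new arcs come from a free $a$ and an $a'\in A$. These are no shorter than the arc that $a$ gives to $t$, so the distances are unchanged.

Let $N'$ be the residual network of the flow, with the supply nodes deleted. We claim that an arc node $a'$ with $x(a')>0$ is reachable from $a$ in $N'$ if and only if $a'\in E(X(a))$.

The set $X(a)$ is tight and respected, so its sinks receive flow only from $E(X(a))$, by Lemma 1. Consider the nodes of $N'$ whose forward paths end only at these sinks. No link leaves this node set, and no flow enters it from another node of $N'$. It is therefore closed in $N'$, which proves necessity.

Conversely, let $J$ be the set of sinks reachable from $a$. Every arc sending flow to $J$ is reachable, and so has its whole path in $J$. By Lemma 1, each component of $J$ is tight. The component containing $T(a)$ then contains $X(a)$. Every $a'\in E(X(a))$ of positive value thus sends flow to $J$ and is reachable. This proves the claim.

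For a node $s$ of $N'$, let $\lambda(s)$ be the largest $w_\pi(a')$ over reachable $a'$ with $x(a')>0$. Sorting and backward searches compute $\lambda$. Give each residual link $ss'$ the length $\lambda(s)-\lambda(s')$. For $a\in A$ with $y(a)<b(a)$, join $h(a)$ to $a$ with length $w_\pi(a)-\lambda(a)$. For $x(a')>0$, join $a'$ to $h(a')$ with length $\lambda(a')-w_\pi(a')$. These lengths are nonnegative and telescope to the required ones. One run of Dijkstra's algorithm now gives the distances. □

LEMMA 4. *Algorithm A returns an optimal load after $O(k\log(kn))$ iterations.*

PROOF. Let $\pi$ be the prices after Step 1, and let $y$ and $y'$ be the vectors before and after Step 2. The dummy arcs restrict $y'$ to points of $Q$ whose in-degrees lie between those of $y$ and $k$. By conditions 1–3, $c_0$ and $w_\pi$ have the same minimizers over $Q$, and $y$ is one of them. Since $0\le y'(A)<kn$, the vector $y'$ is also one. Among all minimizers obeying these degree bounds, fractional ones included, it maximizes $y'(A)$. So $\pi$ remains valid. At termination $y\in P$, and $w-w_\pi$ is constant on $P$, so $y$ is optimal.

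Let $U$ be a block of $y'$ containing a vertex $v$ of positive deficiency. As $U$ is tight, $r\notin U$ and the total deficiency of $U$ is at most $k$. Let $Z$ be the set reachable from $v$ by arcs of length zero in $D(y',\pi)$.

Suppose that $t\in Z$. Along a path from $v$ to $t$, add up the directions $\mathbf 1_a-\mathbf 1_{a'}$ of its arcs and the direction $\mathbf 1_a$ of its last arc. The sum is a feasible direction of $Q$ at $y'$ with zero $w_\pi$-weight. It raises the in-degree of $v$ and changes no other. This contradicts the maximality of $y'(A)$.

Hence $Z\subseteq U$, and $\pi'=\pi+\theta\mathbf 1_Z$ is valid for $y'$ for sufficiently small $\theta>0$. Each $u\in U$ has a free reserve arc. That arc is unsaturated, since otherwise $\{r,u\}$ would be tight. So condition 2 gives $\pi'\le W$, and by Lemma 3, $\pi'$ is not valid for $y$. Thus $w_{\pi'}y>w_{\pi'}y'$, whereas $w_\pi y=w_\pi y'$. It follows that the in-degrees in $Z$ have a larger sum in $y'$ than in $y$.

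No in-degree decreases. So the total deficiencies $\kappa$ of $y$ and $\kappa'$ of $y'$ satisfy $\kappa-\kappa'\ge\kappa'/k$, because $y'$ has at least $\kappa'/k$ deficient blocks. Initially $\kappa<kn$, and the bound follows. □

We turn to Algorithm B. Put
$$\omega_B(x)=\sum_{a\text{ live}}|w_B(a)|\,d_a(x),\qquad\gamma(B)=\min_{x\in\Phi}\omega_B(x).$$
On $\Phi$, the sum of $x$ over the arcs with a given head, or with a given cell, is constant. So $\omega_B(x)-wx$ is constant on $\Phi$. By the definition of $\tau$ and the integrality of $\Phi$,
$$\tau\le\gamma(B)\le km\tau.\tag{1}$$

LEMMA 5. *Throughout Algorithm B, $\Phi$ contains every optimal load, and Step 2 reduces $\Phi$ to the optimal face of $P$. If Step 5 fixes the arc set $Y$, then every maximal forest $B'$ of $H$ disjoint from $Y$ has $\gamma(B')<\gamma(B)$. Here $H$ and $\gamma$ refer to the start of the round.*

PROOF. The claim about Step 2 follows from (1). Let $\tau>0$, let $x^*$ be any optimal load, and let $x^c$ be the output in Step 3. Put $\omega_c(x)=\sum|c(a)|d_a(x)$. This differs from $cx$ by a constant, and $\varepsilon\omega_c\le\omega_B$. Thus
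$$\varepsilon\omega_c(x^c)\le\varepsilon\omega_c(x^*)\le\omega_B(x^*)\le km\tau .$$
As $x^c$ is integral, $d_a(x^c)=0$ whenever $|w_B(a)|\ge2km\tau$. On the other arcs the rounding error is below $\varepsilon$. Therefore
$$\varepsilon\omega_c(x^*)\le\omega_B(x^*)\le\omega_B(x^c)\le\varepsilon\omega_c(x^c)+\varepsilon km,$$
so that $cx^*-cx^c\le km$.

Put $q(a)=\max_{e\in T(a)}q(e)$ and $\bar c(a)=c(a)-p(h(a))-q(a)$. By (∗), $x^c$ minimizes $c$ over $R(T)$. Let $f$ be an integral assignment of $x^*$. Complementary slackness for $x^c$ gives
$$km\ \ge\ cx^*-cx^c=\sum_a\bar c(a)\big(x^*(a)-x^c(a)\big)+\sum_{a,e}f(a,e)\big(q(a)-q(e)\big),\tag{2}$$
and every term on the right is nonnegative.

Consider Step 4. The set $S'$ is new, is respected by $T$, and keeps $\mathcal L$ laminar. Suppose that an arc $a\notin E(S')$ has $f(a,e)>0$ for some $e\in T\cap E(S')$. Then both have cell $S$, and $T(a)$ leaves the component, so it contains an edge above the gap. Hence $q(a)-q(e)>km$, contrary to (2). By Lemma 1, $S'$ is tight for $x^*$.

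Consider Step 5. Now $0\le q(a)-q_{\operatorname{cell}(a)}\le(n-2)km$, and for live $a$,
$$w'(a)=\varepsilon\bar c(a)+\big(w_B(a)-\varepsilon c(a)\big)+\varepsilon\big(q(a)-q_{\operatorname{cell}(a)}\big).$$
Suppose that $x^*(a)>0$. Then $\bar c(a)\le km$ by (2), since $\bar c(a)>0$ forces $x^c(a)=0$. Also $w_B(a)\le km\tau$ by (1), so the middle term is at most $\varepsilon$. Together with the symmetric argument, this gives
$$x^*(a)>0\ \Rightarrow\ w'(a)\le\mu,\qquad x^*(a)<b(a)\ \Rightarrow\ w'(a)\ge-\mu.\tag{3}$$
So Step 5 keeps $x^*$ in $\Phi$.

Finally, let $B'$ avoid $Y$, so that $|w'|\le\mu$ on $B'$. The difference $w'-w_{B'}$ is a head term plus a cell term, and it equals $w'$ on $B'$. On any live arc it is therefore an alternating sum of $w'$ along a path of $B'$, which has fewer than $2n$ edges. Thus $|w'-w_{B'}|\le2n\mu$. By (3), each arc contributes at most $k(2n+1)\mu$ to $\omega_{B'}(x^*)$. Hence
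$$\gamma(B')\le3nkm\mu=\tfrac34\tau<\gamma(B).\qquad\square$$

LEMMA 6. *With high probability, Algorithm B stops after $O(n\log m)$ rounds.*

PROOF. Let $A_i$ be the first $i$ arcs in a uniformly random order of $A$. Let $\operatorname{rk}(A_i)$ be the size of a maximal forest formed in $H$ by the live arcs of $A_i$. With $h_m=\sum_{i\le m}1/i$, define
$$\Psi=\sum_{i=1}^m\frac{\mathbb E[\operatorname{rk}(A_i)]}{i}+(h_m+1)(n-|\mathcal L|).$$
Then $0\le\Psi=O(n\log m)$. Step 4 splits one node of $H$, which raises each rank by at most one. So it lowers $\Psi$ by at least $1$.

Let $B'$ be a random forest independent of $B$. Given the set $A_i$, its last arc is uniform in it. Hence, for a live arc $a$,
$$\Pr[a\in B']=\sum_{i=1}^m\frac1i\Pr[a\text{ is a bridge among the live arcs of }A_i].$$
Deleting $Y$ lowers a rank by at least the number of bridges in $Y$. By Lemma 5, Step 5 therefore lowers $\Psi$ by at least
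$$\sum_{a\in Y}\Pr[a\in B']\ \ge\ \Pr[B'\cap Y\ne\emptyset]\ \ge\ \Pr[\gamma(B')\ge\gamma(B)],$$
the probabilities being over $B'$.

The forests $B$ and $B'$ have the same distribution. Whatever the past, $\gamma(B)$ is at most the lower median of $\gamma(B')$ with probability at least $1/2$. In that case the round either stops the algorithm or lowers $\Psi$ by at least $1/2$. Since $\Psi$ never increases, a Chernoff bound completes the proof. □

THEOREM 1. *For real weights and $k\le m^{O(1)}$, an optimal load can be found, or infeasibility reported, correctly with high probability in $\tilde O(m\min\{k,n\})$ expected time.*

PROOF. Use Algorithm A if $k\le n$, and Algorithm B otherwise. An iteration of A makes one call to Subroutine A, and a round of B makes $O(\log m)$ calls. The remaining work per iteration or round is $\tilde O(m)$. In particular, each floor in Step 3 of B is a small integer and is found by binary search. Abort any run that exceeds the number of iterations in Lemma 4 or 6, or meets an infeasible flow problem. A union bound over the calls, with Lemmas 2–6, gives the result. □

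## 4. Algorithm for Arbitrary *k*.

Let $K$ be a sufficiently large power of $m$. Theorem 1 covers $k\le K$, so suppose that $k>K$. We solve a scaled problem only to obtain a tree.

**Algorithm C**

*Step 0.* Put $b'(a)=\lceil Kb(a)/k\rceil$, found by binary search.

*Step 1.* Run Algorithm B with $K$, $b'$ and $w$. Let $x'$, $T$ and $\xi$ be the output of its last call.

*Step 2.* Form $N(T)$ for the original $k$ and $b$, with $\mathcal L=\{V\}$ and no fixed arcs. Minimize $w$, and then minimize $\xi$ over the $w$-optimal flows. Return the projection $x$ of an integral optimum.

THEOREM 2. *For real weights and arbitrary $k$, an optimal load can be found, or infeasibility reported, correctly with high probability. The expected time is $\tilde O(mn)$ plus at most two minimum cost flow computations in networks of size $O(m+n\log n)$. This gives a strongly polynomial randomized algorithm with expected time $\tilde O(m^2)$.*

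PROOF. Put $\tilde x=(k/K)x'$ and $\tilde b=(k/K)b'$, so that $b\le\tilde b\le b+k/K$. Apply Lemma 2 to the last call, with $\eta=m^2/K$. By that lemma and Lemma 5, the following hold with high probability:

(a) $\tilde x$ is the unique lexicographic minimizer of $(w,\xi)$ over $P$ with $\tilde b$ in place of $b$;

(b) $T$ respects every $S$ with $\sigma_{\tilde x}(S)\le m^2k/K$.

By (∗), $\tilde x$ is also the unique minimizer over $R(T)$ with bandwidths $\tilde b$.

We now apply the usual proximity argument for flows. Take flows $f$ and $\tilde f$ in $N(T)$ with projections $x$ and $\tilde x$. Decompose $f-\tilde f$ into simple cycles that agree with it in sign on every link. Consider a cycle with nonzero projection. A small multiple of it can be added to $\tilde f$ within the bandwidths $\tilde b$, so its $(w,\xi)$-cost is lexicographically positive. By the optimality of $f$, no positive multiple of it can be subtracted from $f$ within the bandwidths $b$. The cycle therefore passes through an arc $a$ with $x(a)=b(a)<\tilde x(a)$.

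The cycles through such an arc have total value $\tilde x(a)-b(a)\le k/K$. So the cycles with nonzero projection have total value at most $mk/K$, and
$$\|x-\tilde x\|_1\le m^2k/K.$$
If $T$ respects $S$, then $\sigma_x(S)\ge0$ because $x\in R(T)$. If it does not, then $\sigma_x(S)>0$ by (b). Hence $x\in P$. Since $x$ is integral and minimizes $w$ over $R(T)\supseteq P$, it is an optimal load.

Step 1 takes $\tilde O(mn)$ expected time. In Step 2 the prices of the first flow problem describe its optimal face, so the second is again a minimum cost flow problem. Orlin's algorithm [17] solves a problem of size $s$ in $O(s^2\log^2s)$ operations, which here is $\tilde O(m^2)$.

It remains to consider the size of the numbers. The prices of Algorithm A and the values $w_B$ are signed sums of $O(n)$ weights. Subroutine A receives only small integers. So, for rational input, all numbers have polynomial length. □

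REMARK 1. Within $\tilde O(m^2)$ expected time the answer can be made always correct. Use Algorithm B for $k\le K$ and Algorithm C otherwise. Test $x\in P$ with the minimum cut algorithm of Hao and Orlin [13]. Test with one more flow computation that $x$ minimizes $w$ over the relaxation $R(T)$ of $P$. A successful run passes both tests, and passing them proves optimality. Restart if either test fails.

## 5. Discussions.

A load can be split by known methods. The algorithm of [8], applied to the $k(n-1)$ arc copies, lists the arborescences in $(kn)^{1+o(1)}$ time with high probability. This is almost linear in the length of the list. For large $k$, Gabow and Manu [11] give at most $m+n-2$ distinct arborescences with multiplicities in $\tilde O(n^3m)$ time. That bound exceeds ours, and we have not improved it.

Flow computations cannot be avoided in Theorem 2. Consider a flow problem of value $k$ from $r$ to $t$, with nonnegative costs and integer capacities. Join $t$ to every vertex other than $r$ and $t$ by an arc of weight $0$ and bandwidth $k$. Any feasible flow, together with the new arcs, contains $k$ arborescences by Edmonds' theorem. Conversely, any load contains $k$ paths from $r$ to $t$, and these avoid the new arcs. So an optimal load yields a minimum cost flow after one maximum flow computation. Theorem 2 gives the converse reduction, at an additional cost of $\tilde O(mn)$.

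Our algorithms are randomized, whereas those of [2] and [21] are deterministic. They also give no improvement for polynomially bounded integer weights, where the method of [8] is faster. We leave open whether the same bounds hold deterministically, and whether polylogarithmically many minimum cost flows suffice for real weights.
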